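# Multiple-Instance Learning of Halfspaces from Distributions: Polynomial Time for Bounded, Odd Bag Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-instance learning (MIL), a learner observes bags of instances and is told only whether each bag contains a positive instance. Polynomial-time, distribution-free guarantees for halfspaces have required the instances of all bags to be independent draws from one distribution. We allow every bag to be sampled from its own latent distribution, which may be arbitrary, and we label the bag by the disjunction of the instances actually sampled. We show that for every fixed odd bag size, the instance-labeling halfspace can be learned in polynomial time. More generally, if sizes are at most $m$ and each latent distribution produces an odd size with probability at least $\alpha$, then error $\epsilon$ in dimension $d$ is achieved in time $(d/\epsilon)^{O(m)}$ times a polynomial in $1/\alpha$ and the bit length. No margin or assumption on the co-occurrence of instances is needed, and an exponent linear in $m$ is necessary. The algorithm is a semidefinite relaxation built on the monotonicity of odd powers. We also show that parity matters beyond our proof: for every fixed even size, even weak learning needs superpolynomially many correlational queries of inverse-polynomial tolerance. Whether other algorithms learn from even bags in polynomial time remains open.

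**Keywords:** multiple-instance learning, learning theory, halfspaces, semidefinite programming

## 1. Introduction

A halfspace can be learned from labeled feature vectors by solving a linear program. In the multiple-instance (MI) setting, labels are instead attached to collections of feature vectors, called bags (Dietterich et al., 1997). A molecule is active if one of its conformations binds to a receptor, and an image is relevant if one of its regions shows the object of interest. A negative bag still gives linear constraints on the halfspace. A positive bag gives only a disjunction of linear constraints, so the problem is no longer convex.

How much this costs depends on how bags are generated. If all instances are independent and identically distributed (IID), the other members of a bag act as random label noise, and halfspaces remain efficiently learnable (Blum and Kalai, 1998; Blum et al., 1998). However, conformations of one molecule, or regions of one image, are strongly related. If bags are arbitrary tuples, instance labels need not be identifiable. Even predicting the labels of arbitrary bags of size two is then as hard as learning an intersection of two halfspaces, for which no polynomial-time algorithm is known.

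Doran and Ray (2016) proposed an intermediate view in which a bag is a latent *distribution* from which instances are sampled. They proved that polynomially many examples suffice when every negative instance appears in negative bags with probability at least $\gamma>0$. Their learner is not known to be efficient for halfspaces, and they asked whether learning is possible under weaker assumptions.

We show that treating bags as distributions can also make the *computation* tractable. We use the standard MI label, the disjunction of the sampled instances' labels, and we place no restriction on the latent distributions. Our contributions are the following:

1. We give an algorithm that learns the instance halfspace in polynomial time when bag sizes are bounded by a constant and each latent bag yields an odd size with non-negligible probability. Bags of size exactly three are the simplest new case. To our knowledge, this is the first polynomial-time MI learner for halfspaces that allows arbitrary latent bag distributions.
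2. We derive bag-level guarantees, and we observe that the exponent of our instance-level bound is optimal up to a constant factor.
3. We prove a dichotomy in the bag size. For odd sizes, the label induced by a majority function always correlates with one of polynomially many fixed features. For even sizes, no polynomial-size family of features has this property.

## 2. Bags as Distributions with Empirical Labels

This section defines the generative process, illustrates the two properties of it that we use, and compares it with earlier models.

### 2.1 The Generative Model

**Instances.** The instance space $\mathcal X$ consists of the integer vectors in $[-2^b,2^b]^d$ whose last coordinate is $1$, where $d\ge2$. Any data of fixed precision can be put in this form.

**Instance-Labeling Function.** The target $f:\mathcal X\to\{0,1\}$ is a halfspace. We orient its normal $w^*$ toward the negative instances, so that $\langle w^*,x\rangle>0$ if $f(x)=0$ and $\langle w^*,x\rangle<0$ if $f(x)=1$. Since $\mathcal X$ is finite and has a constant coordinate, strictness loses no generality. By the usual bounds for systems of linear inequalities, $w^*$ can be taken to have $\mathrm{poly}(d,b)$ bits.

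**Bags.** A latent bag $B$ is a distribution on $\mathcal X$, drawn from an arbitrary distribution $D_{\mathcal B}$. The instance distribution is the mixture $D=\mathrm E[B]$. The risk of a hypothesis $h$ is $R_f(h)=\mathrm P_{x\sim D}[h(x)\ne f(x)]$.

**Observations.** The learner sees a finite sample from $B$ and one label, but never $B$ itself.

**Definition 1 (MI-OR)** *For an integer $m\ge1$ and $\alpha\in(0,1]$, a process in* MI-OR$(m,\alpha)$ *generates each example independently as follows:*

1. *Draw $B\sim D_{\mathcal B}$.*
2. *Draw a size $M\in\{1,\dots,m\}$ from a law that may depend on $B$, subject to $\mathrm P[M\text{ is odd}\mid B]\ge\alpha$.*
3. *Given $B$ and $M$, draw $x_1,\dots,x_M$ independently from $B$.*
4. *Reveal $X=(x_1,\dots,x_M)$ and $y=\widehat F(X)=\max_j f(x_j)$.*

A fixed odd size corresponds to $\alpha=1$. In every case, the first instance $x_1$ has distribution $D$.

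### 2.2 An Example of the Generative Process

Consider the spoon and fork of Doran and Ray (2016). Spoons are positive, forks are negative, and the only latent bag that produces forks produces spoons equally often. No negative latent bag contains a fork, so $\gamma=0$. Nevertheless, a sample of size three from this bag consists entirely of forks with probability $1/8$, and that sample has label $0$. The general form of this observation is as follows.

**Lemma 1** *For every process in* MI-OR$(m,\alpha)$ *and every $R\subseteq\mathcal X$,*
$$D\big(R\cap f^{-1}(0)\big)^m\le \mathrm P[y=0,\ x_1\in R].$$

**Proof** Let $R_0=R\cap f^{-1}(0)$. The event on the right occurs whenever all instances lie in $R_0$. Given $B$ and $M$, this has probability $B(R_0)^M\ge B(R_0)^m$. Take expectations and apply Jensen's inequality. ■

The second property concerns positive bags. Write $u(x)=\langle w^*,x\rangle$, and split its mean in a latent bag into $s=\mathrm E_B[fu]\le0$ and $t=\mathrm E_B[(1-f)u]$. For samples of size three,
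$$\mathrm E\big[y\,u(x_1)u(x_2)u(x_3)\mid B\big]=(s+t)^3-t^3\le0 .$$
The product can have either sign on an individual positive bag, but its mean has the same sign for every $B$. The inequality therefore survives averaging over the unknown $D_{\mathcal B}$. For samples of size two, the corresponding quantity $(s+t)^2-t^2$ has no fixed sign.

### 2.3 Relationship to Prior Models

When the size is fixed and $D_{\mathcal B}$ is a point mass, the sampling scheme above is the IID model of Blum and Kalai (1998). With a general $D_{\mathcal B}$, the instances of a bag can be strongly dependent, and the chance that a negative instance receives a positive label can vary widely with the instance.

The sampling scheme is also that of Doran and Ray (2016), but the supervision differs. Their training examples carry a label $F(B)$ of the latent bag. Ours carry what they call the empirical label $\widehat F(X)$, as in the standard MI setting. Both properties in Section 2.2 depend on this choice, and our results do not cover training on latent labels. In exchange, we need neither their parameter $\gamma$ nor a lower bound $\pi$ on the fraction of positive instances in a positive bag.

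## 3. Learning Accurate Concepts Efficiently

Table 1 lists the results of this section and the next, and Table 2 collects the notation. Throughout, $0<\epsilon,\delta\le1/2$.

*Table 1: Summary of results.*

| Question | Bag sizes | Result |
|---|---|---|
| Efficient instance learning | Bounded, odd with probability $\ge\alpha$ | Theorem 1 |
| Efficient bag learning | As above, during training | Corollary 1 |
| Necessity of the exponent | Any fixed size | Theorem 2 |
| Correlation with fixed features | Odd versus even | Theorem 3 |

*Table 2: Notation used in Section 3.*

| Symbol | Meaning |
|---|---|
| $\phi$ | Feature map from $\mathcal X$ to the unit ball of $\mathbb R^d$ |
| $\ell_a$ | The linear form $v\mapsto\langle a,v\rangle$ |
| $\mathcal P_j$ | Real polynomials in $v\in\mathbb R^d$ of degree at most $j$ |
| $T,\ S$ | Polynomials defined in Equation 1 |
| $\Lambda$ | Linear functional on $\mathcal P_m$ |
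| $K(\Lambda)$ | Cone of features that $\Lambda$ treats as negative |

### 3.1 Learning Accurate Instance Concepts

**Theorem 1** *There is a randomized algorithm that, given $d,b,m,\alpha,\epsilon,\delta$ and examples from any process in* MI-OR$(m,\alpha)$ *whose target $f$ is a halfspace, outputs a halfspace $h$ with $R_f(h)\le\epsilon$ with probability at least $1-\delta$. It uses*
$$n=(d/\epsilon)^{O(m)}\,\mathrm{poly}\big(\tfrac1\alpha,\log\tfrac1\delta\big)$$
*examples and runs in time $\mathrm{poly}(n,b)$.*

By increasing $m$ by at most two, we assume in this subsection that $m=2r+1$ with $r\ge1$. By decreasing $\epsilon$ and $\alpha$ by at most a factor of two, we assume that their reciprocals are integers.

The algorithm proceeds in rounds. Each round finds a region of noticeable mass that can safely receive a single label, and removes it. A round works with rescaled instances of the following kind.

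**Definition 2 (Aligned feature map)** *A map $\phi$ from $\mathcal X$ to the unit ball of $\mathbb R^d$ is* aligned *with a vector $w$ if $\|w\|\le1/2$ and, whenever $\phi(x)\neq0$, the number $\langle w,\phi(x)\rangle$ is positive if $f(x)=0$ and negative if $f(x)=1$.*

Given $\phi$, we define two polynomials in a candidate normal $v$:
$$T(v)=\mathrm E\Big[y\,\mathbb 1[M\text{ odd}]\prod_{j=1}^M\langle v,\phi(x_j)\rangle\Big],\qquad S(v)=\mathrm E\big[\langle v,\phi(x_1)\rangle^2\big].\tag{1}$$
Both can be estimated from examples. Let $a_B=\mathrm E_{B}[f\phi]$ and $c_B=\mathrm E_{B}[(1-f)\phi]$. Since $y=1-\prod_j(1-f(x_j))$, conditional independence gives
$$T=\mathrm E_{B,M}\Big[\mathbb 1[M\text{ odd}]\big(\ell_{a_B+c_B}^{\,M}-\ell_{c_B}^{\,M}\big)\Big].\tag{2}$$
If $\phi$ is aligned with $w$, then $\ell_{a_B}(w)\le0$. Odd powers are increasing, so
$$T(w)\le0.\tag{3}$$

We replace all the disjunctive constraints from positive bags by this one inequality. It is not convex in $w$, so we relax it by the moment method of Lasserre (2001).

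**Definition 3 (Admissible functional)** *A linear functional $\Lambda:\mathcal P_m\to\mathbb R$ is* admissible *if:*

1. *$\Lambda[1]=1$;*
2. *$\Lambda[q^2]\ge0$ for all $q\in\mathcal P_r$;*
3. *the tensor $\Lambda[v^{\otimes j}]$ has Frobenius norm at most $1$ for $1\le j\le m$.*

*Its* cone *is $K(\Lambda)=\{a\in\mathbb R^d:\Lambda[\ell_aq^2]\ge0\text{ for all }q\in\mathcal P_r\}$.*

Evaluation at $w$ is admissible, and its cone is the halfspace $\{a:\langle w,a\rangle\ge0\}$. In general, $K(\Lambda)$ is a convex cone, and membership in it amounts to one matrix being positive semidefinite. A general $\Lambda$ need not be an expectation over actual vectors. The next identity shows that it must still respect the monotonicity of odd powers.

**Lemma 2** *For every odd $j=2k+1$, there are real homogeneous polynomials $q_1,q_2$ of degree $k$, possibly zero, such that*
$$(s+t)^j-t^j=2^{1-j}s^j+s\big(q_1(s,t)^2+q_2(s,t)^2\big).$$

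**Proof** See Appendix A. ■

For example, $(s+t)^3-t^3=s^3/4+3s(t+s/2)^2$.

We do not round $\Lambda$ to a vector. Instead, we extract a set and a score:
$$U=\{x:\phi(x)\notin K(\Lambda)\},\qquad g(x)=\mathbb 1[x\notin U]\;\Lambda[\ell_{\phi(x)}].\tag{4}$$
If the cone contains the instances seen in negative bags, then $U$ can be labeled positive. However, $U$ may be tiny or empty. The following lemma, which is the main step, shows that in that case $g$ identifies a negative region.

**Lemma 3** *Let $\Lambda$ be admissible, and let $\phi$ map $\mathcal X$ to the unit ball. Then $0\le g\le1$, and*
$$\alpha\Big(\tfrac12\mathrm E_D[fg]\Big)^m\le\Lambda[T]+m\,D(U),\qquad\sqrt{\mathrm E_D[g]}\ \ge\ \Lambda[S]-D(U).$$

**Proof** See Appendix A. ■

We can now describe a round. Given a rational $\sigma>0$, set
$$\beta=\frac{\alpha}{3m}\Big(\frac{\epsilon\sigma^4}{32}\Big)^m.\tag{5}$$
Draw a training set, and let $\widehat T$ and $\widehat S$ be the empirical versions of Equation 1. Find an admissible $\Lambda$ such that
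$$\phi(x_1)\in K(\Lambda)\ \text{ for every training bag with }y=0,\qquad\Lambda[\widehat T]\le2\beta,\qquad\Lambda[\widehat S]\ge3\sigma.\tag{6}$$
This is a semidefinite feasibility problem. Next, estimate $D(U)$ from fresh examples. If the estimate is at least $3\beta/2$, return $R=U$ with label $1$. Otherwise, return $R=\{x:g(x)\ge\sigma^2/2\}$ with label $0$.

**Lemma 4** *Suppose that $\phi$ takes rational values and is aligned with a rational $w$ satisfying $S(w)\ge4\sigma$. With $\mathrm{poly}(d^m,1/\beta,\log(1/\delta'))$ examples and probability at least $1-\delta'$, the round returns a region $R\subseteq\{x:\phi(x)\ne0\}$ with $D(R)\ge\beta$ such that:*

1. *if its label is $1$, then $\mathrm P[y=0,\ x_1\in R]\le(\epsilon/4)^mD(R)$;*
2. *if its label is $0$, then $D(R\cap f^{-1}(1))\le(\epsilon/4)D(R)$.*

*Apart from evaluations of $\phi$, the running time is polynomial in the number of examples and in a given bound on the bit lengths of $w$, $\sigma$ and the values of $\phi$.*

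**Proof** See Appendix A. ■

It remains to construct a feature map for which $S(w)$ is not too small. We use an algorithmic version of the transform of Forster (2002).

**Fact 1 (Diakonikolas et al., 2023; see also Alman et al., 2026, Theorem 8)** *There is a randomized polynomial-time algorithm that takes a nonempty multiset $Y$ of nonzero rational vectors in $\mathbb R^d$ and, with high probability, returns a subspace $V$ of dimension $k\ge1$ and an invertible linear map $A:V\to\mathbb R^k$ such that*
$$|Y\cap V|\ge\frac kd|Y|,\qquad\frac1{|Y\cap V|}\sum_{x\in Y\cap V}\frac{(Ax)(Ax)^{\top}}{\|Ax\|^2}\succeq\frac1{2k}I .$$

The output is rational and can be checked exactly, so repetition makes the failure probability as small as we need.

**Proof of Theorem 1** Let $\sigma=2^{-15}\epsilon/d^2$, so that $1/\beta=(d/\epsilon)^{O(m)}/\alpha$. We first build a decision list, and then convert it to a halfspace. Let $Z$ be the set of instances not yet covered by the list. Initially, $Z=\mathcal X$.

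*Constructing the features.* At the start of a round, draw fresh instances from $D$. Consider all sets $Z\cap V\cap\{x:Q(x)\ge0\}$, where $V$ is a subspace and $Q$ is a quadratic form. A subspace is itself defined by one quadratic inequality, and $Z$ is fixed, so these sets have VC dimension $O(d^2)$. Hence, with a sample of size polynomial in $d$, $1/\epsilon$ and the logarithm of the inverse failure probability, all their empirical masses are within $\epsilon/(32d)$ of their true masses (Vapnik and Chervonenkis, 1971).

If less than an $\epsilon/4$ fraction of the sample lies in $Z$, we stop, and then $D(Z)\le\epsilon/2$. Otherwise, apply Fact 1 to the sample points in $Z$, and regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^d$. For $x\in Z\cap V$, let $\phi(x)$ be $Ax$ scaled by a power of two so that $1/2<\|\phi(x)\|\le1$. Set $\phi(x)=0$ elsewhere.

There is a unique $w_0\in\mathbb R^k$ with $\langle w_0,Ax\rangle=\langle w^*,x\rangle$ on $V$. It is nonzero because $V$ contains an instance. Let $w$ be $w_0$ scaled by a power of two so that $1/4<\|w\|\le1/2$. Then $w$ has polynomial bit length, and $\phi$ is aligned with $w$.

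On the sample points in $Z\cap V$, the squared cosine between $w$ and $Ax$ has mean at least $1/(2k)$. It is therefore at least $1/(4k)$ on at least a $1/(4k)$ fraction of them. Thus the set
$$W=\Big\{x\in Z\cap V:\ \langle w,Ax\rangle^2\ge\tfrac1{4d}\|w\|^2\|Ax\|^2\Big\}$$
has empirical mass at least $\frac\epsilon4\cdot\frac kd\cdot\frac1{4k}=\frac{\epsilon}{16d}$. It follows that $D(W)\ge\epsilon/(32d)$ and
$$S(w)\ge\frac{\epsilon}{32d}\cdot\frac1{4d}\cdot\frac1{16}\cdot\frac14=4\sigma .$$
We apply Lemma 4, append the labeled region $R\subseteq Z$ to the list, and remove it from $Z$.

*Cost.* The regions are disjoint and have mass at least $\beta$, so at most $1/\beta+1$ rounds are started. We allow each round failure probability $\delta\beta/4$, for a total of at most $\delta/2$. Fact 1 is always applied to original instances, so bit lengths do not grow from round to round. Membership in $Z$ is decided by one pass through the list. The sample size and running time therefore have the stated form.

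*Accuracy.* Let $R^1$ and $R^0$ be the unions of the regions labeled $1$ and $0$. Summing the guarantees of Lemma 4 gives
$$\mathrm P[y=0,\ x_1\in R^1]\le(\epsilon/4)^m,\qquad D(R^0\cap f^{-1}(1))\le\epsilon/4 .$$
By Lemma 1, $D(R^1\cap f^{-1}(0))\le\epsilon/4$. Since the uncovered set has mass at most $\epsilon/2$, the list has risk at most $\epsilon$.

*Converting to a halfspace.* Choose $n_1=O((d/\epsilon)\log(1/\epsilon))$ so that, with probability at least $0.9$, every halfspace consistent with $n_1$ correctly labeled instances has risk at most $\epsilon/4$ (Blumer et al., 1989). Run the construction above with accuracy $\epsilon'=\min\{\epsilon,1/n_1\}/10$ to obtain a list $h_0$. This changes only the constant in the exponent $O(m)$.

Label $n_1$ fresh instances with $h_0$, and seek a consistent halfspace by linear programming. With probability at least $0.8$, all the labels are correct and the result has risk at most $\epsilon/4$. Repeat this $O(\log(1/\delta))$ times. Estimate each candidate's disagreement with $h_0$ to within $\epsilon/10$, and return the candidate with the smallest estimate. Except with additional probability $\delta/2$, its risk is at most $\epsilon/4+2\epsilon'+\epsilon/5<\epsilon$. ■

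### 3.2 Learning Accurate Bag Concepts

An instance hypothesis $h$ gives the bag hypothesis $\widehat H(X)=\max_jh(x_j)$. Only the training samples need to be small or odd.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that test samples come from latent bags $B\sim D_{\mathcal B}$ and have sizes between $m_l$ and $m_u$. In time $(dm_u/\epsilon)^{O(m)}\,\mathrm{poly}(1/\alpha,b,\log(1/\delta))$, one can find a halfspace $h$ such that, with probability at least $1-\delta$,*
$$\mathrm P[\widehat H(X)\ne\widehat F(X)]\le\epsilon .$$
*Suppose also that $\mathrm E_B[f]$ is always either $0$ or at least $\pi$, and let $F(B)=\mathbb 1[\mathrm E_B[f]>0]$. Then the same hypothesis satisfies $\mathrm P[\widehat H(X)\ne F(B)]\le\epsilon+(1-\pi)^{m_l}$.*

**Proof** We follow Lemmas 1–3 of Doran and Ray (2016). Apply Theorem 1 with accuracy $\epsilon/m_u$. If $\widehat H(X)\ne\widehat F(X)$, then $h$ errs on some instance of $X$, so a union bound gives the first claim. The labels $\widehat F(X)$ and $F(B)$ differ only if every draw from a positive latent bag is negative. This has probability at most $(1-\pi)^{m_l}$. ■

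### 3.3 Discussion

Applying a fixed map to each instance preserves conditional independence. Theorem 1 therefore extends to concept classes that become halfspaces under an explicit feature map of polynomial size. Examples include Euclidean balls, ellipsoids, polynomial threshold functions of constant degree, and Boolean decision lists.

The exponent in Theorem 1 grows linearly with $m$. A standard two-point argument shows that this is unavoidable for instance learning, even with unlimited computation.

**Theorem 2** *Let $0<\epsilon<1/3$. Any algorithm that learns halfspaces to instance risk $\epsilon$ with probability at least $2/3$, for every $D_{\mathcal B}$, from samples of size exactly $m$ needs more than $\frac14(3\epsilon)^{-m}$ examples. This holds even for $d=2$.*

**Proof** Use a single latent bag with mass $1-3\epsilon$ on $(1,1)$ and mass $3\epsilon$ on $(0,1)$. Take two halfspaces that both label $(1,1)$ positive but disagree on $(0,1)$. No hypothesis has risk at most $\epsilon$ for both. Their bag labels differ only when all $m$ draws equal $(0,1)$, which has probability $(3\epsilon)^m$. With at most $\frac14(3\epsilon)^{-m}$ examples, the two training sets are within total variation distance $1/4$. The two success probabilities then sum to at most $5/4<4/3$. ■

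### 3.4 Relation to Prior Learnability Results

The reduction of Blum and Kalai (1998), combined with the noise-tolerant learner of Blum et al. (1998), handles halfspaces under IID sampling. At the bag level it is polynomial in the bag size, which our algorithm is not, but it relies on a noise rate that is the same for all negative instances. Doran and Ray (2016) allow the rate to vary and bound the sample size only. Sabato and Tishby (2012) allow arbitrary bags, but their guarantees concern bag labels, and their algorithm calls an agnostic supervised learner. Goel and Klivans (2019) give efficient algorithms for dependent instances under a different labeling rule, based on an average of instance scores.

The label of a bag of size $m$ is a union of $m$ halfspaces in dimension $md$, so general algorithms for that class apply at the bag level. Klivans and Servedio (2008) obtain quasi-polynomial time for constant $m$ under an inverse-polynomial margin. Without a margin, Alman et al. (2026) obtain time $2^{\widetilde O(\sqrt d)}$ for constant $m$; see also arXiv:2612.19653 for two halfspaces. Diakonikolas et al. (2025) use moments of order up to three to learn two halfspaces in polynomial time, assuming a margin and a distribution that factors across the relevant subspace. Theorem 1 needs neither assumption, and it recovers the instance labels.

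Our outer loop is borrowed from work on noisy halfspaces, where the data are repeatedly normalized and a confidently labeled region is removed (Blum et al., 1998; Diakonikolas et al., 2021, 2023). The new ingredients are the constraint in Equation 3 and the rounding argument in Lemma 3.

### 3.5 Relation to Prior Hardness Results

Finding a halfspace consistent with arbitrary labeled bags is NP-hard (Diochnos et al., 2012). This does not conflict with Theorem 1, because worst-case tuples need not satisfy Equation 2.

Large samples, however, can simulate arbitrary tuples (Doran and Ray, 2016, Section 3.6). Suppose that $x$ is labeled by a union of $k$ halfspaces. As in the reduction of Auer et al. (1998), form $k$ vectors, the $i$th containing $x$ in block $i$ and zeros elsewhere. A single halfspace labels the $i$th vector as the $i$th original halfspace labels $x$. Let $B$ be uniform on these vectors. A sample of odd size at least $k^2$ contains all of them except with probability $ke^{-k}$, and its label is then the label of $x$.

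A learner whose running time is polynomial in both $d$ and $m$ would therefore learn unions of polynomially many halfspaces, even if it predicted only bag labels. Klivans and Sherstov (2009) rule this out under lattice assumptions. Some restriction on the training bag size is thus needed at the bag level as well.

## 4. Must Bag Sizes Be Odd?

One might hope to handle even sizes by replacing the product in Equation 1 with another polynomial of bounded degree. The next lemma shows that, for even sizes, the label can be uncorrelated with all such polynomials. It strengthens the classical fact that an intersection of two halfspaces has no sign representation of bounded degree (Minsky and Papert, 1969), by making the witnessing distribution conditionally IID.

**Lemma 5** *Let $m\ge2$ be even, and let $J\ge1$. There is a distribution over finitely many latent bags, each finitely supported on $\mathbb Q\setminus\{0\}$, with the following property. If $t_1,\dots,t_m$ is a sample from a random bag and $y=\max_j\mathbb 1[t_j>0]$, then*
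$$\mathrm E\big[(2y-1)\,t_1^{k_1}\cdots t_m^{k_m}\big]=0\qquad\text{for all }0\le k_1,\dots,k_m\le J .$$

**Proof** See Appendix A. ■

To compare the two parities, consider instances in $\{-1,1\}^d$. A *majority process of size $m$* has an arbitrary distribution over latent bags, samples of size exactly $m$, and empirical labels given by $f(x)=\mathbb 1[\sum_{i\in I}x^{(i)}>0]$ for some $I\subseteq\{1,\dots,d\}$. Here $x^{(i)}$ is the $i$th coordinate of $x$, and we require ties to have probability zero. A *bag feature* is any function $\psi$ from samples to $[-1,1]$, and its *correlation* is $|\mathrm E[(2y-1)\psi(X)]|$.

**Theorem 3** *Fix the bag size $m$.*

1. *If $m$ is odd, then in every majority process of size $m$, one of the $d^m$ features $x_1^{(i_1)}\cdots x_m^{(i_m)}$ has correlation at least $(3d)^{-m}$.*
2. *If $m$ is even, then for every integer $c\ge1$, all sufficiently large $d$, and every family of at most $d^c$ bag features, there is a majority process of size $m$ with $\mathrm P[y=1]=1/2$ in which every feature of the family has correlation at most $d^{-c}$.*

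**Proof** See Appendix A. ■

Part 2 has the usual consequence for correlational queries. Consider a deterministic learner that accesses the data only through fewer than $d^c$ estimates of $\mathrm E[(2y-1)\psi]$, each with tolerance $d^{-c}$. Answer every query with zero, and apply the theorem to its queries together with its final hypothesis. For some process, all the answers are valid and the hypothesis has bag error at least $(1-d^{-c})/2$. Diakonikolas et al. (2025) prove a related lower bound for intersections of two halfspaces, without conditional independence.

Theorem 3 is not a lower bound against all algorithms. In particular, it does not cover learners that adapt to the unlabeled distribution, as the learner of Theorem 1 does.

## 5. Conclusion

We have shown that independence within a latent bag is enough to learn an instance halfspace in polynomial time from empirical bag labels, provided that bag sizes are bounded and are odd with non-negligible probability for each latent bag. The latent distributions are otherwise unrestricted. The proof replaces the disjunctive constraints of the positive bags by one polynomial inequality, and shows that every solution of its semidefinite relaxation yields a region that can be labeled safely.

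The main case that we leave open is polynomial-time learning when all bags have even size, beginning with pairs. Theorem 3 shows that correlational queries alone will not suffice there. Our exponents are also large, and we have not evaluated the algorithm empirically.

## Appendix A. Detailed Proofs

### A.1 Proof of Lemma 2

The polynomial $(s+t)^j-t^j-2^{1-j}s^j$ is divisible by $s$. Write it as $sH(s,t)$, where $H$ is homogeneous of degree $2k$. If $k=0$, then $H=0$.

Otherwise, the derivative of $H(1,t)$ is $j\big((1+t)^{2k}-t^{2k}\big)$, which has the sign of $1+2t$. Hence $H(1,t)\ge H(1,-1/2)=0$. A nonnegative real univariate polynomial of degree at most $2k$ is a sum of two squares of polynomials of degree at most $k$. Homogenizing these two polynomials to degree $k$ gives $q_1$ and $q_2$. ■

### A.2 Proof of Lemma 3

Condition 3 of Definition 3 and the Cauchy–Schwarz inequality give
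$$\big|\Lambda[\ell_{a_1}\cdots\ell_{a_j}]\big|\le\|a_1\|\cdots\|a_j\|\qquad(1\le j\le m).\tag{7}$$

*A single vector in the cone.* Fix $a\in K(\Lambda)$ with $\|a\|\le1$, and let $\mu_i=\Lambda[\ell_a^i]$ for $0\le i\le m$. The bilinear forms $(p,q)\mapsto\Lambda[pq]$ and $(p,q)\mapsto\Lambda[\ell_apq]$ are positive semidefinite on $\mathcal P_r$. Together with Equation 7, this gives $0\le\mu_i\le1$.

Apply Cauchy–Schwarz to consecutive powers of $\ell_a$, using the first form for odd $i$ and the second for even $i$. We obtain
$$\mu_i^2\le\mu_{i-1}\mu_{i+1}\qquad(1\le i\le m-1).$$
Taking $i=2$ gives
$$\Lambda[\ell_a^2]\le\sqrt{\Lambda[\ell_a]}.\tag{8}$$
If $\mu_1>0$, then by induction every $\mu_i$ is positive and $\mu_{i+1}/\mu_i\ge\mu_1/\mu_0=\mu_1$. Thus $\mu_j\ge\mu_1^j$ for $1\le j\le m$. This also holds when $\mu_1=0$.

Now let $c\in\mathbb R^d$ be arbitrary, and let $j\le m$ be odd. Substitute $s=\ell_a$ and $t=\ell_c$ in Lemma 2. The polynomials $q_1(\ell_a,\ell_c)$ and $q_2(\ell_a,\ell_c)$ belong to $\mathcal P_r$, and $a\in K(\Lambda)$, so
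$$\Lambda\big[\ell_{a+c}^j-\ell_c^j\big]\ \ge\ 2^{1-j}\mu_j\ \ge\ 2(\mu_1/2)^j\ \ge\ \big(\Lambda[\ell_a]/2\big)^m.\tag{9}$$

Taking $a=\phi(x)$ for $x\notin U$ in the bound $0\le\mu_1\le1$ shows that $0\le g\le1$.

*The first inequality.* For a latent bag $B$, let $a'_B=\mathrm E_{x\sim B}\big[f(x)\mathbb 1[x\notin U]\phi(x)\big]$. This is a nonnegative combination of vectors in the convex cone $K(\Lambda)$. Hence
$$a'_B\in K(\Lambda),\qquad\|a'_B\|\le1,\qquad\Lambda[\ell_{a'_B}]=\mathrm E_B[fg].$$
The vectors $z=a_B+c_B$ and $z'=a'_B+c_B$ both have norm at most $1$, and $\|z-z'\|\le B(U)$. Since
$$\ell_z^j-\ell_{z'}^j=\sum_{i=0}^{j-1}\ell_{z-z'}\,\ell_z^{\,i}\,\ell_{z'}^{\,j-1-i},$$
Equation 7 gives $|\Lambda[\ell_z^j-\ell_{z'}^j]|\le mB(U)$ for $j\le m$. Combining this with Equation 9, for every odd $j\le m$,
$$\Lambda\big[\ell_{a_B+c_B}^j-\ell_{c_B}^j\big]\ge\big(\mathrm E_B[fg]/2\big)^m-mB(U).$$
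Substitute this bound into Equation 2. Since $\alpha\le\mathrm P[M\text{ odd}\mid B]\le1$,
$$\Lambda[T]\ \ge\ \alpha\,\mathrm E_{B\sim D_{\mathcal B}}\Big[\big(\mathrm E_B[fg]/2\big)^m\Big]-mD(U)\ \ge\ \alpha\big(\mathrm E_D[fg]/2\big)^m-mD(U).$$
The last step is Jensen's inequality.

*The second inequality.* By Equation 8, $\Lambda[\ell_{\phi(x)}^2]\le\sqrt{g(x)}$ for $x\notin U$. By Equation 7, it is at most $1$ for $x\in U$. Therefore
$$\Lambda[S]\le\mathrm E_D[\sqrt g\,]+D(U)\le\sqrt{\mathrm E_D[g]}+D(U).\qquad■$$

### A.3 Proof of Lemma 4

Let $N=\dim\mathcal P_m\le(d+1)^m$ and $\tau=\beta(\epsilon/4)^m$. Since $S(w)\le1/4$, we have $\sigma\le1/16$. Equation 5 then gives $\beta\le\sigma^2/2\le\sigma/2$ and $\tau\ge\beta^2$.

*Sampling.* We show that, with the stated number of examples, the following hold simultaneously with probability at least $1-\delta'$:

- **(E1)** $|\Lambda[\widehat T-T]|\le\beta$ and $|\Lambda[\widehat S-S]|\le\beta$ for every admissible $\Lambda$.
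- **(E2)** Every $\Lambda$ satisfying the cone constraints in Equation 6 has $\mathrm P[y=0,\ x_1\in U]\le\tau$.
- **(E3)** The estimate of $D(U)$ is accurate to within $\beta/2$.

For (E1), write $T=\sum_j\langle T_j,v^{\otimes j}\rangle$, where $(T_j)_j$ is the mean of a random vector whose only possibly nonzero block is $y\,\mathbb 1[M\text{ odd}]\,\phi(x_1)\otimes\cdots\otimes\phi(x_M)$. This random vector has norm at most $1$. Its empirical mean over $n$ examples is therefore at expected distance at most $n^{-1/2}$ from its true mean. By the bounded differences inequality, the distance is at most $\beta/\sqrt m$ with the required probability for some $n=O(m\beta^{-2}\log(6/\delta'))$. The vector $(\Lambda[v^{\otimes j}])_{j=1}^m$ has norm at most $\sqrt m$, so the bound for $T$ follows. The argument for $S$ is the same.

For (E2), note that $a\in K(\Lambda)$ exactly when a symmetric matrix of order at most $N$ is positive semidefinite. The entries of this matrix are bilinear in $a$ and $\Lambda$. A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. This gives at most $N$ polynomial inequalities of degree at most $2N$.

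Goldberg and Jerrum (1995) show that a class with $p$ real parameters, whose membership test is a Boolean formula in $s$ polynomial inequalities of degree at most $\Delta$, has VC dimension at most $2p\log_2(8e\Delta s)$. The events $\{y=0,\ \phi(x_1)\notin K(\Lambda)\}$ therefore form a class of VC dimension $O(N\log N)$. By Blumer et al. (1989), a sample of size
$$O\Big(\tfrac1\tau\big(N\log N\log\tfrac1\tau+\log\tfrac6{\delta'}\big)\Big)$$
meets every such event of probability greater than $\tau$, with the required probability. This proves (E2). Finally, (E3) follows from Hoeffding's inequality. We assume all three events from now on.

*Solving the program.* We use the values of $\Lambda$ on the nonconstant monomials as coordinates. The feasible set is convex and lies in $[-1,1]^{N-1}$. It has an exact polynomial-time separation oracle, because its constraints are linear, convex quadratic or semidefinite, with rational data. The ellipsoid method finds a feasible point in polynomial time if the set contains a ball of radius $2^{-\mathrm{poly}}$ (Grötschel et al., 1988). Here "poly" is in the quantities named in the lemma. We exhibit such a ball.

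Discard the cone constraints with $\phi(x_1)=0$, since they always hold. Evaluation at $w$ is admissible, so (E1), Equation 3 and alignment give
$$\|w\|^2<1,\qquad\widehat T(w)\le\beta<2\beta,\qquad\widehat S(w)\ge4\sigma-\beta>3\sigma,$$
and $\langle w,\phi(x_1)\rangle>0$ for every remaining cone constraint. Each of these strict inequalities has a rational slack of polynomial bit length. They therefore hold throughout a cube centered at $w$ with rational side length $2^{-\mathrm{poly}}$.

Let $\Lambda_0$ be expectation under the uniform distribution on this cube. Its coordinates are rational and have polynomial bit length. It satisfies the linear and norm constraints strictly. All of its constraint matrices are positive definite, since a nonzero polynomial cannot vanish on a cube. A positive definite rational matrix of polynomial bit length has least eigenvalue at least $2^{-\mathrm{poly}}$. Hence a ball of radius $2^{-\mathrm{poly}}$ around $\Lambda_0$ is feasible.

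*The returned region.* Let $\Lambda$ be any feasible point. If $\phi(x)=0$, then $x\notin U$ and $g(x)=0$. Both candidate regions therefore lie in $\{x:\phi(x)\ne0\}$.

If the round returns $R=U$, then $D(R)\ge\beta$ by (E3). By (E2),
$$\mathrm P[y=0,\ x_1\in R]\le\tau\le(\epsilon/4)^mD(R).$$

Otherwise, $D(U)\le2\beta$ by (E3). By (E1), $\Lambda[T]\le3\beta$ and $\Lambda[S]\ge3\sigma-\beta$. Since $m\ge3$, Lemma 3 yields
$$\alpha\big(\mathrm E_D[fg]/2\big)^m\le(3+2m)\beta\le3m\beta,\qquad\sqrt{\mathrm E_D[g]}\ge3\sigma-3\beta\ge\sigma .$$
By Equation 5, the first bound says that $\mathrm E_D[fg]\le\epsilon\sigma^4/16$. Since $0\le g\le1$, the second shows that $R=\{g\ge\sigma^2/2\}$ has mass at least $\sigma^2/2\ge\beta$. Markov's inequality now gives
$$D\big(R\cap f^{-1}(1)\big)\le\frac{\epsilon\sigma^4/16}{\sigma^2/2}=\frac{\epsilon\sigma^2}8\le\frac\epsilon4D(R).\qquad■$$

### A.4 Proof of Lemma 5

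For a finitely supported nonnegative measure $B$ on $\mathbb Q\setminus\{0\}$, let $B^-$ be its restriction to the negative numbers, and let $\mu(B)=(\int t^k\,\mathrm dB)_{k=0}^J$. When $B$ is a probability measure, the expectations in the lemma, conditioned on $B$, are the entries of the symmetric tensor
$$\xi(B)=\mu(B)^{\otimes m}-2\mu(B^-)^{\otimes m}.$$
It suffices to show that $0$ is a finite convex combination of these tensors.

Suppose that it is not. By separation in finite dimensions, some nonzero linear functional on symmetric tensors is nonnegative on every $\xi(B)$. Equivalently, some nonzero homogeneous polynomial $\Phi(z_0,\dots,z_J)$ of degree $m$ satisfies
$$\Phi(\mu(B))\ge2\,\Phi(\mu(B^-)).\tag{10}$$
By homogeneity, this holds whatever the total mass of $B$.

Give $z_k$ the weight $\omega_k=(m+1)^k$. Distinct monomials of degree $m$ have distinct total weights, by uniqueness of expansions in base $m+1$. Let $\kappa\prod_kz_k^{e_k}$, with $\kappa\ne0$, be the term of $\Phi$ of greatest weight.

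Fix $p_0,\dots,p_J,q_0,\dots,q_J\ge0$. For a large integer $n$, define
$$B_n=\sum_{k=0}^Jn^{(1-k)\omega_k}\big(p_k\,\delta_{n^{\omega_k}}+q_k\,\delta_{-n^{\omega_k}}\big),$$
where $\delta_t$ is a point mass at $t$. The $k$th summand contributes $(p_k+(-1)^jq_k)\,n^{(1+j-k)\omega_k}$ to the $j$th moment. For every integer $i\ne0$ we have $1+i<(m+1)^i$, so $(1+j-k)\omega_k<\omega_j$ whenever $k\ne j$. Hence, as $n\to\infty$,
$$\mu_j(B_n)=n^{\omega_j}\big(p_j+(-1)^jq_j+o(1)\big),\qquad\mu_j(B_n^-)=n^{\omega_j}\big((-1)^jq_j+o(1)\big).$$
Dividing Equation 10 by $n^{\sum_ke_k\omega_k}$ and taking the limit gives
$$\kappa\prod_{k:\,e_k>0}\big(p_k+(-1)^kq_k\big)^{e_k}\ \ge\ 2\kappa\prod_{k:\,e_k>0}\big((-1)^kq_k\big)^{e_k}.\tag{11}$$

We make three choices of $p$ and $q$.

First, take every $p_k=1$ and every $q_k=0$. This shows that $\kappa>0$.

Second, take every $p_k=0$ and every $q_k=1$. With $s=(-1)^{\sum_kke_k}$, we get $s\ge2s$, so $s=-1$. Thus $\sum_{k\text{ odd}}e_k$ is odd. Because $m=\sum_ke_k$ is even, some even index $k_0$ has $e_{k_0}\ge1$.

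Third, keep every $q_k=1$, and set $p_{k_0}=2$ and all other $p_k=0$. Equation 11 becomes $-3^{e_{k_0}}\ge-2$, which is false. ■

### A.5 Proof of Theorem 3

*Odd sizes.* Let $t(x)=\sum_{i\in I}x^{(i)}$, so that $|t(x)|\ge1$ almost surely. For a latent bag $B$, let $p=\mathrm E_B[\max(t,0)]$ and $q=\mathrm E_B[\max(-t,0)]$. Then $p+q\ge1$, so $p\ge2/3$ or $q\ge1/3$. By Lemma 2,
$$\mathrm E\Big[(2y-1)\prod_jt(x_j)\,\Big|\,B\Big]=\big((p-q)^m-(-q)^m\big)+q^m\ge2(p/2)^m+q^m\ge3^{-m}.$$
The product $\prod_jt(x_j)$ is a sum of at most $d^m$ of the stated features. Averaging over $B$ proves Part 1.

*Even sizes.* We hide the distribution of Lemma 5 in a random set of coordinates, in the manner of the pattern matrix method (Sherstov, 2011). Apply the lemma with $J=3c$. Multiplying all atoms by a positive integer preserves its conclusion, so we may assume that they are even integers. Let $L>J$ be an even integer that bounds their absolute values. It depends only on $m$ and $c$.

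For a set $I$ of $L$ coordinates, replace each draw $t$ by an independent uniform $x\in\{-1,1\}^d$ conditioned on $\sum_{i\in I}x^{(i)}=t$. This defines a majority process of size $m$, whose expectation we write as $\mathrm E_I$. The case $k_1=\dots=k_m=0$ of Lemma 5 shows that $\mathrm P[y=1]=1/2$.

For a tuple $\mathbf A=(A_1,\dots,A_m)$ of coordinate sets, let $\chi_{\mathbf A}(X)=\prod_j\prod_{i\in A_j}x_j^{(i)}$. Given $t_1,\dots,t_m$, the instances are independent and $y$ is determined. If $A_j\not\subseteq I$, the conditional mean of $\prod_{i\in A_j}x_j^{(i)}$ is zero. If $A_j\subseteq I$, it is a polynomial in $t_j$ of degree at most $|A_j|$, by symmetrization (Minsky and Papert, 1969). Lemma 5 therefore shows that $\mathrm E_I[(2y-1)\chi_{\mathbf A}]=0$ unless $\mathbf A$ belongs to
$$\mathcal A_I=\{\mathbf A:\ A_j\subseteq I\text{ for all }j,\text{ and }|A_j|>J\text{ for some }j\}.$$

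Expand a bag feature as $\psi=\sum_{\mathbf A}\psi_{\mathbf A}\chi_{\mathbf A}$. Parseval's identity gives $\sum_{\mathbf A}\psi_{\mathbf A}^2\le1$. Since $|\mathcal A_I|\le2^{mL}$, Cauchy–Schwarz gives
$$\big(\mathrm E_I[(2y-1)\psi]\big)^2\le2^{mL}\sum_{\mathbf A\in\mathcal A_I}\psi_{\mathbf A}^2 .$$
For a uniformly random $I$ of size $L$, any fixed $\mathbf A$ lies in $\mathcal A_I$ with probability at most $(L/d)^{J+1}$. The sum of the squared correlations over the given family therefore has mean at most
$$d^c\,2^{mL}(L/d)^{3c+1}\le d^{-2c}$$
once $d\ge2^{mL}L^{3c+1}$. For some $I$, the sum is no larger than its mean. For that $I$, every correlation is at most $d^{-c}$. ■

## References

J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

P. Auer, P. M. Long, and A. Srinivasan. Approximating hyper-rectangles: learning and pseudorandom sets. *Journal of Computer and System Sciences*, 57(3):376–388, 1998.

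A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 30:23–29, 1998.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *Advances in Neural Information Processing Systems*, 2021.

I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *ACM Symposium on Theory of Computing*, 2023. arXiv:2212.03008.

I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. In *Conference on Learning Theory*, 2025. arXiv:2511.09832.

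T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89(1–2):31–71, 1997.

D. Diochnos, R. Sloan, and G. Turán. On multiple-instance learning of halfspaces. *Information Processing Letters*, 2012.

G. Doran and S. Ray. Multiple-instance learning from distributions. *Journal of Machine Learning Research*, 17(128):1–50, 2016.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. In *Conference on Learning Theory*, 2019. arXiv:1709.06010.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

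M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74(1):35–48, 2008.

A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1):2–12, 2009.

J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

Learning intersections of two halfspaces. Preprint, arXiv:2612.19653, 2026.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13:2999–3039, 2012.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011.

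V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
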